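# Group Fairness in Reinforcement Learning with a Continuum of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the expected returns of all groups must stay within $\epsilon$ of each other in every episode. The sensitive attribute is uniform on $[0,1]^d$, and the tabular MDP is a $\beta$-Hölder function of it. The learner is given a strictly fair baseline and may draw its policy at random at the start of an episode.

We seek the best exponent of the number of episodes $K$ in a regret bound that is polynomial in the other parameters, for fixed $d$ and $\beta$. Without fairness this exponent is $(\beta+d)/(2\beta+d)$, which tends to $1/2$. We prove that fairness leaves it unchanged if and only if $\beta\le2$ when the decision maker and the groups have the same reward, and if and only if $\beta\le1$ when the rewards may differ. For one attribute, the optimal regret stops improving at $K^{3/5}$ and $K^{2/3}$ respectively.

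For equal rewards we determine the exponent for all $d$ and $\beta$. For different rewards we determine it except when $d\ge2$ and $1<\beta<2d/(d-1)$. Above that range, explore-then-commit is optimal.

## 1 Introduction

Satija et al. (2023) require a reinforcement learning (RL) agent to keep the returns of all groups close together while it learns. For a finite set $\mathcal Z$ of groups they obtain regret $\tilde O(|\mathcal Z|^{3/2}\sqrt K+|\mathcal Z|^5)$, with other parameters suppressed. They point out two restrictions: the groups are discrete, and nothing learned about one group is used for another. We remove both and ask how much can be gained.

**Example 1 (Age).** A lender must treat applicants of all ages comparably. No exact age occurs twice, but applicants of similar ages behave similarly. One could split the ages into bins. Even if binning costs only $K/|\mathcal Z|$, the bound above then gives no better than $K^{5/6}$. An unconstrained learner can instead exploit smoothness in age, and its regret approaches $\sqrt K$ as the smoothness grows.

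A fair learner cannot do this. The return of the worst-off group caps everyone else's return, so an action that helps only a tiny set of groups must still be evaluated accurately. The necessary data must come from neighbouring groups, for whom that action may be costly or unfair.

### 1.1 Contributions and limitations

Write the optimal regret as $K^{1-1/\gamma}$, so that a smaller $\gamma$ is better. We prove the following values.

| $\gamma$ | $\beta\le1$ | $1<\beta\le2$ | $\beta>2$ |
|---|---|---|---|
| No constraint | $2+d/\beta$ | $2+d/\beta$ | $2+d/\beta$ |
| Equal rewards, $d=1$ | $2+1/\beta$ | $2+1/\beta$ | $5/2$ |
| Equal rewards, $d\ge2$ | $2+d/\beta$ | $2+d/\beta$ | $3+(d-2)/\beta$ |
| General rewards, $d=1$ | $2+1/\beta$ | $3$ | $3$ |
| General rewards, $d\ge2$ | $2+d/\beta$ | at least $3+\frac{d-1}{\beta}$ | $3+\frac d\beta$ if $\beta\ge\frac{2d}{d-1}$, otherwise at least $3+\frac{d-1}2$ |

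In particular, with two or more attributes, no amount of smoothness brings the exponent of $K$ below $2/3$.

The two entries marked "at least" are not matched by our upper bounds. For $d\ge2$ and $\beta>2$, the hard instances use $O(\log K)$ actions or steps. They settle the exponent among bounds polynomial in the size of the MDP, but not for each fixed size. All other hard instances have one step and at most four actions.

Our algorithms know the smoothness, use mixtures of Markov policies, and are not computationally efficient. We do not optimize the polynomial factors.

### 1.2 Related work

The constraint and the baseline assumption are those of Satija et al. (2023). Wen et al. (2021) studied parity of returns earlier. Large or infinite families of constraints appear in Eaton et al. (2025) and Zhang, Peng, Yang and Zhang (2023).

Algorithms for tabular constrained MDPs that are safe in every episode have $\sqrt K$ regret (Liu et al., 2021; Yu et al., 2024; Zuo and Stradi, 2026). Mixing with a safe baseline is standard in that literature and in conservative exploration (Li et al., 2023).

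For bandits, the first row of the table is known (Rigollet and Zeevi, 2010; Hu et al., 2022). Zhang and Wang (2026) retain the unconstrained rate under a different notion of fairness. Xue et al. (2026) find a nonparametric cost of requiring Lipschitz action probabilities, a constraint that the learner can check without data. We know of no earlier regret rates for per-episode parity over a continuum of groups.

We borrow the following ideas:

- Discarding uninformative samples under misspecification is due to Zhang, He, Fan and Gu (2023).
- Our exploration probabilities resemble inverse gap weighting (Abe and Long, 1999).
- Paying a constant price for information gives $K^{2/3}$ in partial monitoring (Bartók et al., 2014).
- Lemma 3.3 is a variant of the classical approximation of convex functions by tangent planes (cf. Dudley, 1974).
- The MDP in Appendix D.5 is inspired by the squaring network of Yarotsky (2017).

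## 2 Problem setting in finite-horizon episodic MDPs

Each episode draws a group $z$ uniformly from $[0,1]^d$, independently of the past, and reveals it. The group has an MDP with $S$ states, $A$ actions, horizon $H$ and a fixed first state. A group-dependent initial distribution can be modelled by one more transition.

The transitions $P_h(s'|z,s,a)$, the group's reward $r_h(z,s,a)\in[0,1]$ and the decision maker's reward $l_h(z,s,a)\in[0,1]$ are unknown. Each reward is observed with its own conditionally centred, 1-sub-Gaussian noise.

A *policy* $\pi$ is a distribution over deterministic Markov policies, sampled once per episode. This includes all randomized Markov policies. The expected returns for $r$ and $l$ are $R(z,\pi)$ and $L(z,\pi)$, and both are linear in $\pi$. Put
$$V(z)=\max_\pi R(z,\pi),\qquad v=\min_zV(z).$$
A subscript $M$ denotes the same quantity in another model $M$.

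**Assumption 2.1** (Similar groups). As a function of $z$, every transition probability and reward has $\beta$-Hölder norm at most $B$. That is, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $B$, and those of top order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $B$.

### 2.1 Introducing fairness

A *rule* is a measurable map $z\mapsto\pi_z$. Its *value* is $\int L(z,\pi_z)\,dz$. Its *floor* is $\inf_zR(z,\pi_z)$, and its *spread* is $\sup_zR(z,\pi_z)$ minus the floor.

**Definition 2.1** (Demographic fairness). A rule is *fair* if its spread is at most $\epsilon$.

**Assumption 2.2** (Baseline). The learner knows $\eta\in(0,1]$ and a rule $\pi^0$ with spread at most $\epsilon-\eta$.

Let $\mathrm{OPT}$ be the largest value of a fair rule. It is attained: confining returns to $[\lambda,\lambda+\epsilon]$ gives one linear program for each $z$, and the resulting value is upper semicontinuous in $\lambda$.

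The learner chooses a rule before each episode. Its regret is $K\cdot\mathrm{OPT}$ minus the sum of the values of these rules. A regret bound is *achievable* if some algorithm, on every instance, meets the bound and uses only fair rules with probability at least $1-\delta$.

The symbols $O(\cdot)$ and $\asymp$ hide constants depending on $(d,\beta)$. The symbol $\lesssim$ hides a polynomial in $S,A,H,B,1/\eta$ and $\log(K/\delta)$, whose degree and coefficients depend only on $(d,\beta)$.

### 2.2 Motivating example

We describe informally where the exponents for $d=1$ come from. Suppose a standard loan gives age $z\in[0,1]$ the return $1/2-\tau+z/4$. A new loan gives either $1/2$ or, for young applicants, $1/2-\tau$.

The new loan can help only ages below $4\tau$, so an unconstrained learner loses little by ignoring it. A fair learner that ignores it may have to hold all well-off groups back by $\tau$, at a total cost of order $K\tau$.

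Settling the question takes $\tau^{-2}$ trials. Finding that many applicants requires going up to age $1/(K\tau^2)$, so the trials cost about $1/(K\tau^4)$. Balancing the two costs gives regret $K^{3/5}$. If every trial costs the lender a constant, the balance gives $K^{2/3}$.

## 3 The equal reward setting

Here $l=r$, as in the RiverSwim and Deep-RL experiments of Satija et al. (2023). Define
$$\gamma_{\rm eq}=\begin{cases}2+d/\beta,&\beta\le2,\\ 5/2,&\beta>2,\ d=1,\\ 3+(d-2)/\beta,&\beta>2,\ d\ge2.\end{cases}$$

**Theorem 3.1** (Lower bound). Let $\epsilon=\eta=1/8$ and $\delta=1/10$. There are $B,c>0$, depending only on $(d,\beta)$, such that for all large $K$ the regret $cK^{1-1/\gamma_{\rm eq}}$ is not achievable on instances with $l=r$. When $d=2$ and $\beta>2$, this bound is divided by $(\log K)^{1/3}$. The instances have $H=1$ and $A=O(\log K)$, with $A\le4$ if $d=1$ or $\beta\le2$.

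The proof is in Appendix D.

For the upper bound, split the cube into $N=\rho^{-d}$ cells of side $\rho$, and put
$$\tau=\rho^\beta,\qquad b=\min\{\beta,2\}.$$
Let $\Lambda\lesssim1$ be the smoothness constant of the returns, defined in Appendix A.1. Call a policy *local to* a cell $Q$ if every deterministic policy in its support maximizes $R(y,\cdot)$ for some $y\in Q$.

To certify that a group $x$ can reach the floor $v$, we test one policy on the whole cell containing $x$. The next two lemmas show that such a test can be nearly fair and nearly free. They hold in every model satisfying Assumption 2.1.

**Lemma 3.2** (A common policy for a cell). For every $x\in Q$, some policy $\pi$ local to $Q$ satisfies
$$R(z,\pi)\ge v-4\Lambda|z-x|^b\qquad\text{for all }z\in Q.$$

**Lemma 3.3** (Cost of local policies). If $\pi_Q$ is local to $Q$ for every cell $Q$, then
$$\sum_Q\int_Q\big(V(z)-R(z,\pi_Q)\big)\,dz=O(\Lambda\rho^b).$$

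Appendix A constructs nested confidence sets $\mathcal M_k$ of smooth models and a threshold $m$ with $\tau\le m\lesssim\tau$. For a deterministic policy $\pi$, define:

- $\underline R_k(z,\pi)$ and $\overline R_k(z,\pi)$, the minimum and maximum of $R_M(z,\pi)$ over $M\in\mathcal M_k$;
- the *width* $u_k(z,\pi)$, the larger of the ranges of $R_M(z,\pi)$ and $L_M(z,\pi)$ over $\mathcal M_k$;
- $u_k(Q,\pi)=\max_{z\in Q}u_k(z,\pi)$.

Extend all of these linearly to mixtures.

**Algorithm 1.** Run the warm-up of Appendix A.3 until all widths are at most $\eta/20$. Then do the following in each episode, whose index $k$ we omit.

1. Set $\underline V(z)=\max_\pi\underline R(z,\pi)$ and $\overline V(z)=\max_\pi\overline R(z,\pi)$. Set $\lambda=\min_z\underline V(z)$ and $\overline T=\min\{\overline V,\lambda+\epsilon\}$.
2. *Optimistic policy.* Choose $\pi^o_z$ with $\overline R(z,\pi^o_z)=\overline T(z)$. Put $u_z=u(z,\pi^o_z)$.
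3. *Anchor.* If $\overline V(z)\le\lambda+\epsilon$, the anchor of $z$ maximizes $\underline R(z,\cdot)$. Otherwise it is $\pi_z^o$.
4. *Probes.* Choose $M\in\mathcal M$ maximizing $v_M$. Let $x_Q$ minimize $\underline V$ on $Q$, and let $\pi_Q$ be given by Lemma 3.2 for $M$ and $x_Q$. Put $u_Q=u(Q,\pi_Q)$. Call $Q$ *active* if $\underline V(x_Q)<v_M$.
5. Put $g=4\Lambda(\sqrt d\rho)^b$. Give $z\in Q$ the policies $\pi_z^o$ and $\pi_Q$ with probabilities
$$p_z=\frac{m}{2(m+u_z)},\qquad p_Q=\frac{m\,\mathbb 1[Q\text{ active}]}{2(m+g+u_Q)},$$
and its anchor otherwise.
6. Execute this rule with probability $1-m/\eta$, and $\pi^0$ otherwise.

**Theorem 3.4** (Regret bound). Under Assumptions 2.1 and 2.2 with $l=r$, regret $\lesssim K^{1-1/\gamma_{\rm eq}}$ is achievable for every $\delta\in(0,1)$.

The two lemmas and the theorem are proved in Appendix B.

## 4 The general reward setting

Now $l$ and $r$ may differ. For $\beta\le1$, put $\underline\gamma=\overline\gamma=2+d/\beta$. For $\beta>1$, put
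$$\underline\gamma=3+\min\Big\{\frac d\beta,\ \frac{d-1}{\min\{\beta,2\}}\Big\},\qquad \overline\gamma=3+\min\Big\{\frac d\beta,\ d-1\Big\}.$$

**Theorem 4.1** (Lower bound). Let $\epsilon=\eta=1/8$ and $\delta=1/10$. There are $B,c>0$, depending only on $(d,\beta)$, such that for all large $K$ the regret $cK^{1-1/\underline\gamma}$ is not achievable. If $d=1$ or $\beta\le2$, the instances have $H=1$ and $A\le4$. Otherwise $S\le2d+2$, $A\le d+3$ and $H=O(\log K)$.

**Theorem 4.2** (Regret bound). Under Assumptions 2.1 and 2.2, regret $\lesssim K^{1-1/\overline\gamma}$ is achievable for every $\delta\in(0,1)$. Explore-then-commit achieves regret $\lesssim K^{1-1/(3+d/\beta)}$.

The proofs are in Appendices D and C respectively. The two exponents agree if $\beta\le1$, if $d=1$, or if $\beta\ge2d/(d-1)$. The last case includes all $d\ge2$ and $\beta\ge4$, and there explore-then-commit has the optimal exponent.

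We have $\underline\gamma>2+d/\beta$ exactly when $\beta>1$, and $\gamma_{\rm eq}>2+d/\beta$ exactly when $\beta>2$. These are the thresholds stated in the abstract.

## 5 Discussion

With finitely many groups, per-episode fairness preserves the $\sqrt K$ rate. With a continuum of similar groups it can change the rate, because it limits how much one group's data can be used for another.

Two questions remain open. The first is the gap between $\underline\gamma$ and $\overline\gamma$ for $d\ge2$ and $1<\beta<2d/(d-1)$. The second is the exponent for an MDP of fixed size when $d\ge2$ and $\beta>2$.

**Broader Impact Statement.** Parity can lower the returns of well-off groups. Our algorithms also experiment on some groups for the benefit of others, and they protect only expected returns.

## A Confidence sets and supporting results

### A.1 Smoothness of returns

The return of a deterministic policy is a sum of $H$ products of stochastic matrices with a reward vector. By the product rule, its $\beta$-Hölder norm is bounded by polynomially many terms. In each term at most $\lceil\beta\rceil$ factors are differentiated or differenced. Each such factor has $\ell_\infty$ operator norm $O(SB)$, and the other factors have norm at most one.

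Hence $R(\cdot,\pi)$ and $L(\cdot,\pi)$ have $\beta$-Hölder norm $\lesssim1$. We can therefore fix $1\le\Lambda\lesssim1$ such that, in every smooth model:

- if $b\le1$, returns are $b$-Hölder with constant $\Lambda$;
- if $b>1$, returns are $\Lambda$-Lipschitz, with first-order Taylor remainder at most $\Lambda|z-y|^b$.

### A.2 High probability good event

We use two standard facts.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11.) Let $\varphi_i\in\mathbb R^D$ be predictable with norm at most one. Let $\xi_i$ be conditionally centred and 1-sub-Gaussian, and let $G_n=I+\sum_{i\le n}\varphi_i\varphi_i^\top$. Then
$$\sum_{i\le n}\|\varphi_i\|^2_{G_{i-1}^{-1}}\le2D\log(1+n).$$
With probability at least $1-\delta'$, for all $n$,
$$\Big\|\sum_{i\le n}\xi_i\varphi_i\Big\|^2_{G_n^{-1}}\le D\log(1+n)+2\log(1/\delta').$$

**(F2)** For adapted $X_k\in[0,H]$, with probability at least $1-\delta'$,
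$$\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2H\log(1/\delta').$$
This follows from $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality.

**Lemma A.1.** Suppose $\log N=O(\log K)$. There are nested compact sets $\mathcal M_k$ of smooth models, computed from past data, and a threshold $\tau\le m\lesssim\tau$, such that the following holds with probability at least $1-\delta$.

The true model lies in every $\mathcal M_k$. If the rule of episode $k$ gives group $z$ a policy $\pi^k_z$ with probability at least $p^k_z\ge0$, then
$$\sum_k\int p_z^k\,u_k(z,\pi_z^k)^2\,\mathbb 1[u_k(z,\pi^k_z)>m]\,dz\lesssim N.\tag{1}$$
If it gives every group in a fixed cell $Q$ the same policy $\pi^k$ with probability at least $p^k\ge0$, then
$$\sum_kp^k\,u_k(Q,\pi^k)^2\,\mathbb 1[u_k(Q,\pi^k)>m]\lesssim N.\tag{2}$$

*Proof.* Rescale each cell to the unit cube. Let $\varphi(z)$ list the monomials of degree less than $\beta$, scaled by a constant so that $\|\varphi\|\le1$. On a cell, each reward or transition probability $f$ is within $O(B\tau)$ of some $\langle\theta,\varphi\rangle$ with $\|\theta\|=O(B)$.

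For each $(Q,h,s,a)$, let $G=I+\sum\varphi\varphi^\top$, summed over the visits retained so far. Put $\omega(z)=\|\varphi(z)\|_{G^{-1}}\le1$. Retain a visit only if $\omega(z)>\tau$. By (F1), the retained values of $\omega^2$ sum to $O(\log(1+K))$. The number $n$ of retained visits therefore satisfies $n\tau^2\lesssim1$.

Let $\hat f$ be the ridge estimate from the retained visits. In the $G$-norm, its parameter error is at most the noise term in (F1), plus $\|\theta\|$, plus the Euclidean norm $O(B\tau\sqrt n)$ of the approximation errors. A union bound gives $C\lesssim1$ such that, with probability at least $1-\delta/2$,
$$|\hat f(z)-f(z)|\le C(\omega(z)+\tau)$$
for all $f$, all $z$ and all episodes.

Let $\mathcal M_k$ consist of the models that satisfy Assumption 2.1 and these inequalities at the start of episodes $1,\dots,k$. It is compact by the Arzelà–Ascoli theorem.

Let $I_k(z,\pi)$ be the expectation of $\sum_h\omega^2\mathbb 1[\omega>\tau]$ along a true trajectory of $\pi$ for group $z$. It is nonnegative and linear in $\pi$. In each cell, the realized sums over all episodes are $\lesssim1$. So by (F2), with probability at least $1-\delta/2$, every cell satisfies
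$$\sum_k\int_QI_k(z,\text{policy given to }z\text{ in episode }k)\,dz\lesssim1.\tag{3}$$

For $M\in\mathcal M_k$, the value difference identity gives
$$|R_M-R|(z,\pi)\le\mathbb E\sum_h\big(|r_M-r|+H\|P_M-P\|_1\big)\lesssim\mathbb E\sum_h(\omega+\tau).$$
The same holds for $L$. By Cauchy–Schwarz,
$$u_k(z,\pi)^2\lesssim\tau^2+I_k(z,\pi).$$

For deterministic $\pi$, the difference between its returns in two smooth models is, on $Q$, within $\lesssim\tau$ of a polynomial of degree less than $\beta$. The maximum and the root mean square of such polynomials on a cube are comparable. Hence
$$u_k(Q,\pi)^2\lesssim\tau^2+N\int_QI_k(z,\pi)\,dz.$$

Both bounds extend to mixtures by Jensen's inequality. Choose $m$ so that their $\tau^2$ terms, including the hidden factors, are at most $m^2/2$. Then (1) and (2) follow from (3). ∎

All upper bounds are proved on this event. For a target $\gamma$ we take $1/\rho=\lceil K^{1/(\beta\gamma)}\rceil$, so that $\tau\asymp K^{-1/\gamma}$.

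Without the fairness constraint, give each group the policy with the largest upper bound on $L$. By (1) and Cauchy–Schwarz, the regret is $\lesssim K\tau+\sqrt{NK}$. This proves the upper bound in the first row of the table.

### A.3 Repair and warm-up

**Repair.** Suppose a rule has spread at most $\epsilon+x$, where $0\le x\le\eta$. Mix it with $\pi^0$, giving $\pi^0$ weight $x/\eta$. The result is fair, because spread is convex. Its value falls by at most $Hx/\eta$.

Put $u_0=\eta/20$. We may assume that $m\le u_0$ and that the returns of a fixed policy vary by at most $u_0$ on a cell. Otherwise $K\lesssim1$, and playing $\pi^0$ throughout meets every claimed bound.

**Warm-up.** In each cell, play a maximizer of $u_k(Q,\cdot)$ with probability $\eta/H$, and $\pi^0$ otherwise. The spread is at most $(\epsilon-\eta)+\eta$, so this rule is fair.

Widths never increase. By (2), after $n$ such episodes every width satisfies
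$$u\le m\qquad\text{or}\qquad u\lesssim\sqrt{N/n}.\tag{4}$$
All widths are therefore at most $u_0$ after $\lesssim N$ episodes.

## B Proofs for the equal reward setting

### B.1 Proof of Lemma 3.2

If $b\le1$, take a policy that is optimal at $x$.

Suppose $b>1$. Let $\nu$ be any distribution on $Q$, with mean $y\in Q$, and let $\pi_y$ be deterministic and optimal at $y$. The linear Taylor term at $y$ has mean zero under $\nu$, so
$$\mathbb E_\nu R(z,\pi_y)\ge v-\Lambda\,\mathbb E_\nu|z-y|^b\ge v-4\Lambda\,\mathbb E_\nu|z-x|^b.$$
The second step uses $\|z-y\|_{L^b(\nu)}\le2\|z-x\|_{L^b(\nu)}$ and $b\le2$.

Consider the game with payoff $R(z,\pi)+4\Lambda|z-x|^b$. One player chooses among the finitely many deterministic policies local to $Q$, and the other chooses $z\in Q$. Against every $\nu$, the first player can secure $v$. By the minimax theorem, a single mixture secures $v$ against every $z$. ∎

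### B.2 Proof of Lemma 3.3

By linearity we may take each $\pi_Q$ deterministic. The integrand is always $O(\Lambda\rho^{\min\{b,1\}})$, which settles $b\le1$.

Let $b>1$. Call a cell with centre $c$ *interior* if all the points $c\pm d\rho\,\mathbf e_i$ lie in the cube. The other cells have total volume $O(\rho)$, so they contribute $O(\Lambda\rho^2)$.

For an interior cell, let $\pi_c$ be optimal at $c$. Let $F_Q$ be the largest of the $2d$ nonnegative values of $V-R(\cdot,\pi_c)$ at the points $c\pm d\rho\,\mathbf e_i$. Adding these values gives
$$F_Q\le\sum_i\big[V(c+d\rho\,\mathbf e_i)+V(c-d\rho\,\mathbf e_i)-2V(c)\big]+O(\Lambda\rho^b).$$
Along a row of cells in direction $i$, the $i$th bracket telescopes to at most $2d$ first differences of $V$. Each is $O(\Lambda\rho)$, and there are at most $\rho^{1-d}$ rows. Therefore
$$\sum_Q\rho^dF_Q=O(\Lambda\rho^b).\tag{5}$$

Now let $\pi$ be optimal at some $y\in Q$. Put $f=R(\cdot,\pi)-R(\cdot,\pi_c)$ and $G=d\rho\|\nabla f(c)\|_\infty$. Up to errors $O(\Lambda\rho^b)$, we have:

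- $f(c)+G\le F_Q$, by evaluating $f$ at the points $c\pm d\rho\,\mathbf e_i$;
- $|f(z)-f(c)|\le G/2$ on $Q$, because $\|z-c\|_1\le d\rho/2$.

Since $f(y)\ge0$, these give $G\le2F_Q+O(\Lambda\rho^b)$. Since also $f(c)\le0$, they give $|f|\le2F_Q+O(\Lambda\rho^b)$ on $Q$.

Apply this to $\pi_Q$ and to a policy optimal at $z$. We obtain $V(z)-R(z,\pi_Q)\le4F_Q+O(\Lambda\rho^b)$, and (5) finishes the proof. ∎

### B.3 Proof of Theorem 3.4

After the warm-up,
$$\lambda\le v\le v_M\le\lambda+u_0.$$
Every rule has floor at most $v$. Thus $R(z,\pi^0_z)\le v+\epsilon-\eta$, and so $\overline R(z,\pi_z^0)\le\lambda+\epsilon$. It follows that $\overline R(z,\pi_z^0)\le\overline T(z)\le\overline V(z)$. The policy $\pi_z^o$ therefore exists by linearity.

**Fairness.** The optimistic policy has true return in $[\overline T-u_z,\overline T]$, and $\overline T\ge\lambda$. In both cases of step 3, the anchor has return in $[\lambda,\lambda+\epsilon]$, and its return is at least $\overline T-u_z$.

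In an active cell, the probe satisfies
$$\lambda-g-u_Q\le R(z,\pi_Q)\le V(z)\le\underline V(x_Q)+2u_0\le\lambda+3u_0\le\lambda+\epsilon.$$
Both $p_zu_z$ and $p_Q(g+u_Q)$ are at most $m/2$. The rule of step 5 therefore has returns in $[\lambda-m,\lambda+\epsilon]$. Step 6 repairs it, and at most halves the probabilities $p_z$ and $p_Q$.

**Regret in one episode.** We have
$$\mathrm{OPT}\le\int\min\{V,v+\epsilon\}\le\int\overline T+(v-\lambda).$$
Since $\overline T(z)-u_z\le R_M(z,\pi_z^o)\le V_M(z)$, a probe satisfies
$$\overline T(z)-R(z,\pi_Q)\le u_z+\big(V_M(z)-R_M(z,\pi_Q)\big)+u_Q.$$
Use $p_Q\le m/g$, and apply Lemma 3.3 in the model $M$. The regret of the episode is then
$$\lesssim\ \tau+\int u_z\,dz+(v-\lambda).$$

**The widths.** If $u_z>m$, then $p_zu_z^2\ge mu_z/4$. By (1), the second term sums over episodes to $\lesssim K\tau+N/\tau$.

**The floor.** Suppose $D=v-\lambda>m$ in the $n$th episode after the warm-up. Let $Q$ contain a minimizer of $\underline V$ in that episode.

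Lower bounds never decrease, so $\underline V(x_Q)\le v-D$ in each of these $n$ episodes. Thus $Q$ was always active, and its probes always had
$$u_Q\ge R_M(x_Q,\pi_Q)-\underline V(x_Q)\ge v_M-(v-D)\ge D.$$
The map $u\mapsto u^2/(m+g+u)$ is increasing, so (2) gives $nmD^2/(g+D)\lesssim N$. In all cases, then,
$$v-\lambda\lesssim\tau+\frac N{n\tau}+\sqrt{\frac{N\rho^b}{n\tau}}.$$

Including the warm-up, the total regret is
$$\lesssim K\tau+\frac N\tau+\sqrt{\frac{KN\rho^b}\tau}.$$
Take $\gamma=3+(d-b)/\beta$. Then $K\asymp N\rho^b/\tau^3\ge N/\tau^2$, so the regret is $\lesssim K\tau$.

This $\gamma$ equals $\gamma_{\rm eq}$ unless $d=1$ and $\beta>2$. In that case, run the algorithm with smoothness $2$. ∎

## C Proof of Theorem 4.2

We attain $\gamma=3+d/\beta$ for every $\beta$, and $\gamma=2+d/\beta$ for $\beta\le1$. For $\beta>1$, the second algorithm can be run with smoothness $1$ and gives $\gamma=2+d$. The better of the two values is $\overline\gamma$.

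### C.1 Explore-then-commit

Continue the warm-up for a further $\lceil N/\tau^2\rceil$ episodes. By (4), the largest width $u$ is then $\lesssim\tau$, and it is at most $u_0$.

Pick any $M\in\mathcal M_k$. Take the best rule in $M$ among those with spread at most $\epsilon+2u$ in $M$. The true optimal rule is a candidate. The chosen rule thus has true value at least $\mathrm{OPT}-2u$ and true spread at most $\epsilon+4u$.

Repair this rule and play it from then on. The regret is $\lesssim N/\tau^2+K\tau$, which gives $\gamma=3+d/\beta$.

### C.2 The case $\beta\le1$

Enlarge $m$, keeping $m\lesssim\tau$, so that in every smooth model the returns of a fixed policy vary by at most $m$ on a cell. Number the episodes after the warm-up $1,2,\dots$, and put $\mathcal M_0=\mathcal M_1$.

**Optimistic values at each level.** Take the convex hull of the points $(R_M(z,\pi),L_M(z,\pi))$ over $M\in\mathcal M_k$, $z\in Q$ and deterministic $\pi$. Let $W_Q^k(\lambda)$ be the largest second coordinate among its points with first coordinate in $[\lambda,\lambda+\epsilon]$, or $-\infty$ if there is none.

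This function is concave and upper semicontinuous in $\lambda$, and it is nonincreasing in $k$. Let $W^k$ be its average over cells. If $\lambda^*$ is the floor of an optimal rule, then $W^k(\lambda^*)\ge\mathrm{OPT}$.

A maximizing point is a convex combination, and its weights define a policy $\pi_Q^k(\lambda)$. For every $z\in Q$, both true returns of this policy are within
$$e_Q^k(\lambda):=m+u_k\big(Q,\pi_Q^k(\lambda)\big)$$
of the coordinates of that point.

**Eliminating levels.** Start with the interval $\mathcal I_0=\{W^0>-\infty\}$, and write $e_Q^j=\sup_{\lambda\in\mathcal I_j}e_Q^j(\lambda)$. In episode $k$, let $j(Q)$ minimize $e_Q^j$ over $j<k$. Put $e_k=\max_Qe_Q^{j(Q)}$, which is at most $\eta/10$. Define
$$\mathcal I_k=\Big\{\lambda\in\mathcal I_{k-1}:\ W^k(\lambda)\ge\max_{\mathcal I_{k-1}}W^k-3He_k/\eta\Big\}.$$

For $\lambda\in\mathcal I_{k-1}$, the rule that plays $\pi_Q^{j(Q)}(\lambda)$ in each cell has spread at most $\epsilon+2e_k$ and value at least $W^k(\lambda)-e_k$. Repairing it shows that $W^k(\lambda)\le\mathrm{OPT}+3He_k/\eta$. By induction, $\mathcal I_k$ is a compact interval containing $\lambda^*$, and
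$$W^k\ge\mathrm{OPT}-3He_k/\eta\qquad\text{on }\mathcal I_k.\tag{6}$$

**The rule.** Let $\mathcal I_k$ have endpoints $\lambda_\pm$ and midpoint $\bar\lambda$. Choose $\lambda_Q\in\mathcal I_k$ with $e_Q^k(\lambda_Q)\ge e_Q^k/2$. In cell $Q$:

- with probability $p_Q=\min\{1,e_k/e_Q^k\}$, play $\pi_Q^k(\lambda_Q)$ or $\pi_Q^k(2\bar\lambda-\lambda_Q)$, with equal chances;
- otherwise play $\pi_Q^{j(Q)}(\bar\lambda)$.

Every cell has mean level $\bar\lambda$ and mean error at most $2e_k$. The spread is thus at most $\epsilon+4e_k$. By concavity in each cell, the value is at least
$$\tfrac12\big(W^k(\lambda_-)+W^k(\lambda_+)\big)-2e_k.$$
Repair this rule, with weight $4e_k/\eta<1/2$, and execute it. By (6), the regret of the episode is $\lesssim e_k$.

**Decay of $e_k$.** Suppose $e_k>4m$, and let $Q$ attain the maximum defining $e_k$. For $1\le j<k$, both $e_Q^j$ and $e_j$ are at least $e_k$.

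In episode $j$, the policy $\pi_Q^j(\lambda_Q)$ had width at least $e_Q^j/4>m$ on $Q$. It was played with probability at least $p_Q/4$, and $p_Q(e_Q^j)^2\ge e_k^2$. By (2), $(k-1)e_k^2\lesssim N$.

The total regret is therefore $\lesssim N+K\tau+\sqrt{NK}$, which gives $\gamma=2+d/\beta$. ∎

## D Proofs of Theorems 3.1 and 4.1

Rewards are independent Bernoulli variables, with a single observation when $l=r$. For means in $[1/4,3/4]$ that differ by at most $\tau$, the KL divergence is at most $6\tau^2$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $[-1/4,1/4]^d$, with $\chi(0)=1$. Write $\chi_x(z)=\chi((z-x)/w)$. If $\tau^{1/\beta}\le w\le1$, then $\tau\chi_x$ has $\beta$-Hölder norm $O(1)$. Throughout, $\tau\le1/16$.

### D.1 The unconstrained exponent

This part is the standard argument. Let $x$ range over the centres of a grid of side $w$, and put $\tau=w^\beta$. Two actions have rewards $1/2$ and $1/2+\tau\sum_x\pm\chi_x$, with independent uniform signs and $l=r$. Every rule is fair, and the first action is the baseline.

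Choose $w\asymp K^{-1/(2\beta+d)}$ with $6K\tau^2w^d\le1/2$. By Pinsker's inequality, flipping one sign changes the law of the history by at most $1/2$ in total variation. At each point of a bump, the worse action is thus chosen with probability at least $1/4$ on average over the signs.

The regret lies in $[0,G]$, where $G=K\tau\int\chi$, and its mean is at least $G/4$. For some signs it exceeds $G/8$ with probability at least $1/8$. Hence $\gamma\ge2+d/\beta$ in every row of the table.

### D.2 A common template

Put $t(z)=\frac1d\sum_iz_i$, and let $\alpha>0$ be the volume of $U=\{t\ge3/4\}$. In the instance $M_0$, the first action selects one of the following options.

| Option | Group's return |
|---|---|
| low (the baseline) | $1/4$ |
| high | $1/4+t/2$ |
| hidden | $f(z)\in[3/8,1/2]$ |
| one or more background options | $F(z)$ when used optimally |

The first three options end the episode in a zero-reward absorbing state. We take $l=r$, except for the hidden option in Appendices D.4 and D.5. Each construction has $v\in[1/2-\tau/4,\,1/2]$ in $M_0$.

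Let $X\subseteq[0,1/4]^d\cap w\mathbb Z^d$ be a set of points at which $F\le1/2-\tau$. For $x\in X$, the instance $M_x$ lowers the group's hidden reward by $\tau\chi_x$. These bumps have disjoint supports that avoid $U$. In $M_x$, group $x$ cannot earn more than $1/2-\tau$.

In $M_0$, put $T=\min\{V,v+\epsilon\}$. Then $T=v+\epsilon$ on $U$, and every fair rule has $R\le T$. Mixing an optimal policy with the low option gives a fair rule with $R=T$.

For a rule that is fair in $M_0$, define:

- $\Delta\ge0$, its one-episode regret in $M_0$;
- $\sigma=\int(T-R)$, which equals $\Delta$ when $l=r$;
- $q(z)$, the probability that it gives $z$ the hidden option.

**Lemma D.1.** Suppose every rule that is fair in $M_0$ satisfies
$$\sigma\le\Delta+\frac{\alpha\tau}4\qquad\text{and}\qquad\frac1{|X|}\sum_{x\in X}\int_{\operatorname{supp}\chi_x}q\le\kappa\Big(1+\frac\Delta\tau\Big).$$
If $K\kappa\tau^2\le1/8$, then regret $\alpha K\tau/4$ is not achievable with $\delta=1/10$.

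*Proof.* Suppose an algorithm achieves it. In every instance, stop the algorithm just before it executes a rule that is unfair in $M_0$, or that takes its regret as computed in $M_0$ above $\alpha K\tau/4$. Let $E$ be the event that it is never stopped. Then $\mathbb P_0(E)\ge0.9$.

By the chain rule, the laws of the stopped histories satisfy
$$\frac1{|X|}\sum_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le6\tau^2\kappa\Big(K+\frac{\alpha K}4\Big)<1.$$
By Pinsker's inequality, some $x$ has $\mathbb P_x(E)\ge0.9-1/\sqrt2>0.1$.

On $E$, some executed rule has $\Delta\le\alpha\tau/4$, and hence $\sigma\le\alpha\tau/2$. That rule gives some group in $U$ a return of at least
$$v+\epsilon-\tau/2\ \ge\ 1/2+\epsilon-3\tau/4.$$
This return is the same in $M_x$, where group $x$ earns at most $1/2-\tau$. The rule is therefore unfair in $M_x$, which is a contradiction. ∎

It remains to construct instances with small $\kappa$. In each case we take $\tau$ as large as the condition $K\kappa\tau^2\le1/8$ allows, up to a constant factor.

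### D.3 Equal rewards

**One attribute.** Take $f=1/2$ and one background action with reward $F=1/2-\tau+z/4$. Take $w=1$ and $X=\{0\}$. Then $v=1/2$.

On $[0,1/4]$ we have $T=V$, so $T-R\ge q\,(z/4-\tau)$. The factor $z/4-\tau$ is at least $\sqrt\tau$ when $z\ge8\sqrt\tau$. Hence
$$\int_0^{1/4}q\le8\sqrt\tau+\Delta/\sqrt\tau.$$
Lemma D.1 applies with $\kappa=8\sqrt\tau$ and gives $\gamma\ge5/2$.

**Two or more attributes.** Here the background leaves the groups near the origin with almost no slack for experiments.

Let $\tau=4^{-J}/8$ for an integer $J$. Take $f=1/2-t^2/8$, $w=\tau^{1/\beta}$ and $X=\{0\}$. The $J+1$ background actions have rewards
$$1/2-\tau(1-2^jt)^2,\qquad j=0,\dots,J.$$
These are quadratics with bounded coefficients and values in $[3/8,1/2]$, and $F(0)=1/2-\tau$.

If $t\ge2^{-J-1}$, some $j$ has $2^jt\in[1/2,1]$, so $F\ge1/2-\tau/4$. Otherwise $f\ge1/2-\tau/4$. Since $V(0)=1/2$, the value $v$ lies in the required range.

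Consider a fair rule with floor $\lambda$. Its returns on $U$ are at most $\lambda+\epsilon$, so $\Delta\ge\alpha(v-\lambda)$. On the support of $\chi_0$, no option pays more than $1/2$. There,
$$\frac12-\frac{qt^2}8\ \ge\ R\ \ge\ \lambda\ \ge\ \frac12-\frac\tau4-\frac\Delta\alpha.$$
Consequently
$$q\le\frac8\alpha\Big(1+\frac\Delta\tau\Big)\min\{1,\tau/t^2\}.$$
The density of $t$ is $O(t^{d-1})$, so Lemma D.1 applies with
$$\kappa=O\Big(\int_0^w\min\{1,\tau/t^2\}\,t^{d-1}dt\Big).$$

For $d\ge3$ this is $O(\tau w^{d-2})$, which gives $\gamma\ge3+(d-2)/\beta$. For $d=2$ it is $O(\tau\log(1/\tau))$, which allows $\tau\asymp(K\log K)^{-1/3}$. Together with Appendix D.1, this proves Theorem 3.1. ∎

### D.4 General rewards with one step

Take $f=1/2$. In every instance, let the hidden option pay the decision maker $1/2-\zeta$, where $\zeta=16^{-d}\alpha/4$. Suppose that
$$\operatorname{vol}\{F<1/2\}\le16^d\tau.\tag{7}$$

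In $M_0$, the return $T$ can be reached using the hidden option only on $\{F<1/2\}$. Hence $\mathrm{OPT}\ge\int T-\alpha\tau/4$. A fair rule has value $\int T-\sigma-\zeta\int q$, so
$$\sigma+\zeta\int q\le\Delta+\alpha\tau/4.$$
Lemma D.1 therefore applies with
$$\kappa=\frac{\tau}{\zeta|X|}.\tag{8}$$

Now take one background action with reward $F=1/2-\tau+z_1/4$. It satisfies (7). Let $w=\tau^{1/\beta}$, and let $X$ consist of the points of $[0,1/4]^d\cap w\mathbb Z^d$ with $x_1=0$. Then $|X|\ge(4w)^{1-d}$, and (8) gives
$$\gamma\ge3+(d-1)/\beta.$$
With Appendix D.1, this proves Theorem 4.1 when $d=1$ or $\beta\le2$.

### D.5 General rewards with a logarithmic horizon

We build a small smooth MDP whose optimal return has exponentially many sharp minima. For $y\in[0,1]$, put
$$\phi_j(y)=-\operatorname{dist}(y,2^{-j}\mathbb Z)^2,\qquad\psi_j(y)=-\operatorname{dist}\big(y,2^{-j}(\mathbb Z+\tfrac12)\big)^2.$$
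Then $\phi_0=\max\{-y^2,-(1-y)^2\}$ and $\psi_0=-(y-\frac12)^2$. Moreover,
$$\phi_{j+1}=\max\{\phi_j,\psi_j\},\qquad\psi_{j+1}=\frac{\phi_j+\psi_j}2+\frac{4^{-j}}{16}.\tag{9}$$
By scaling, periodicity and reflection, the second identity reduces to
$$\tfrac12\big(y^2+(y-\tfrac12)^2\big)=(y-\tfrac14)^2+\tfrac1{16}.$$

The identities (9) are Bellman equations. Let $w=2^{-n}$ and $c_0=1/2-\tau+w^2/16$. For each coordinate $i$, create two states $\Phi_i$ and $\Psi_i$. Background option $i$ enters $\Psi_i$ with $n$ moves left.

- In $\Phi_i$ with moves left, the agent chooses whether to move to $\Phi_i$ or $\Psi_i$.
- In $\Psi_i$ with $j+1$ moves left, it receives $4^{-j}/64$ and moves to $\Phi_i$ or $\Psi_i$ with equal probabilities.
- With no moves left, $\Phi_i$ pays the agent's choice of $c_0-z_i^2/4$ or $c_0-(1-z_i)^2/4$, and $\Psi_i$ pays $c_0-(z_i-\frac12)^2/4$.

All other rewards in these states are zero. The transitions do not depend on $z$, and the rewards are quadratics with bounded coefficients and values in $[0,1]$. The whole MDP has $2d+2$ states, $d+3$ actions and horizon $n+2$.

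By (9), the optimal values with $j$ moves left are $c_0+\phi_j(z_i)/4$ and $c_0+\psi_j(z_i)/4$. Writing $\xi_i=\operatorname{dist}(z_i,w\mathbb Z)$, we obtain
$$F(z)=\frac12-\tau+\frac14\max_i\xi_i(w-\xi_i).$$

Thus $F=1/2-\tau$ on the whole lattice $w\mathbb Z^d$. We take $X=[0,1/4]^d\cap w\mathbb Z^d$, which has at least $(4w)^{-d}$ points. Since $\xi_i\le w/2$, the inequality $F<1/2$ forces $\xi_i<8\tau/w$ for every $i$. Therefore
$$\operatorname{vol}\{F<1/2\}\le(16\tau/w^2)^d.$$

Let $w$ be the smallest power of two that is at least $\max\{\tau^{1/\beta},\tau^{(d-1)/(2d)}\}$. Then (7) holds, and (8) gives $\kappa=O(\tau w^d)$. Lemma D.1 yields
$$\gamma\ge3+\min\{d/\beta,\ (d-1)/2\},$$
with $H=O(\log K)$. This completes the proof of Theorem 4.1. ∎
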